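# Where Expected Improvement Spends Its Evaluations in a Function Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where the expected improvement for function networks (EI-FN) of Astudillo and Frazier (2021) evaluates in the long run, under correctly specified Matérn priors. In every tree-shaped network of unknown functions, it ends up trying to break records: the uncertainty it tolerates at an intermediate node is set by the distance from that node's output to the nearer end of its range, whatever happens downstream. For two nodes in series and sufficiently many decision variables, we deduce how the whole budget is allocated when the optimal intermediate value is interior. If the inner node has smoothness above 2, the empirical distribution of the evaluations is asymptotically within constant factors of an explicit law that does not involve the outer function. If the smoothness is between 1 and 2 then, with positive probability, it converges to the point mass at the global *minimizer* of the objective being maximized, even though EI-FN is consistent. Finally, for a known sum of unknown nodes, we identify the limit points of EI-FN exactly: they form a one-factor-at-a-time design through the optimum.

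## 1 Introduction

Astudillo and Frazier (2021) proposed optimizing a network of expensive functions by placing a Gaussian process (GP) prior on each node and maximizing the implied expected improvement, EI-FN. They proved that EI-FN is consistent, and gave an example with a known outer node to show that it need not evaluate the domain densely. Their interpretation is that network structure lets the method dismiss unpromising regions. This invites a question that, to our knowledge, has not been asked: *which regions does EI-FN favor, and by how much?*

As a running example, consider a process whose settings $x$ determine the grain size $y=f_1(x)$ of an alloy, which in turn determines its toughness $f_2(y)$. Suppose toughness peaks at a moderate grain size. One expects EI-FN to favor settings that produce roughly this size. We show that it eventually favors the settings that produce the finest and the coarsest grains, even when these give the worst alloys.

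The reason is that $f_2$ can only be observed on the range of $f_1$. Outside this range it remains uncertain forever, so a grain size outside the range always has a non-vanishing chance of being an improvement. A surprising grain size inside the range is worth little, since it could have been produced on purpose. EI-FN therefore comes to value a setting by its chance of extending the range.

We prove a version of this principle, with the exact constant, for all tree networks (Theorem 1). For two nodes in series, we then show that learning and optimizing the outer function consumes a vanishing share of the budget. This yields the limiting allocation and a transition at smoothness 2 (Theorem 2). We also show that, when the last node is a known sum, the limit points of EI-FN have Lebesgue measure zero (Proposition 1).

## 2 Related Work

For the classical expected improvement (EI), Vazquez and Bect (2010) prove that the evaluations are dense for a class of kernels including the Matérn family, and Yarotsky (2013) shows that this can fail for analytic kernels. Bull (2011) gives convergence rates. Allocations that depend on the optimality gap appear in the analysis of univariate P-algorithms (Calvin and Žilinskas, 2000) and of EI with finitely many noisy alternatives (Ryzhov, 2016).

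The closest results concern noise-free EI on a single black box. Wang et al. (2026) show that its cumulative regret can be linear. Liu (2026) considers objectives in the reproducing kernel Hilbert space (RKHS) of a Matérn-$\nu$ kernel in dimension $d$ whose gap grows with exponent $\gamma<\nu$. He bounds the share of evaluations within distance $\delta$ of the maximizer by $O(\delta^{d(1-\gamma/\nu)})$, assuming for $\gamma>1$ that the maximizer is in the initial design, and matches this bound for $\gamma=1$. We use the same balance between a gap and a mesh size. In a network, however, the posterior is not Gaussian, and the relevant gap turns out not to be the optimality gap.

For function networks, Kusakawa et al. (2022) and Li and Scarlett (2024) bound the regret of confidence-bound methods. These bounds, like the consistency results of Astudillo and Frazier (2019, 2021), do not describe where EI-FN evaluates.

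Our proofs use the reparametrization of Astudillo and Frazier (2021) and martingale arguments in the spirit of Bect et al. (2019). Lemma A.1(iv) is a local form of known width bounds (DeVore et al., 2013; Wenzel et al., 2023).

## 3 Problem Setting

Let $\mathbb X=[0,1]^D$. Node $k\in\{1,\dots,K\}$ receives decision variables $x_{I(k)}$ and the outputs of its parents $J(k)\subset\{1,\dots,k-1\}$. It returns
$$h_k(x)=f_k\big(x_{I(k)},h_{J(k)}(x)\big).$$
The goal is to maximize $g=h_K$. Each evaluation reveals all outputs without noise. The network is a *tree* if every node has an input, and each decision variable and each node $k<K$ feeds exactly one node. The vaccine, Alpine2 and Drop-Wave networks of Astudillo and Frazier (2021) are trees.

The $f_k$ are drawn from independent centered GPs on $\mathbb R^{|I(k)|+|J(k)|}$, with fixed Matérn kernels of non-integer smoothness $\nu_k>1$. After $n$ evaluations, let $\mathbb E_n$ be the posterior expectation, $\mu_{n,k}$ and $\sigma_{n,k}$ the posterior mean and standard deviation of $f_k$, and $g_n^*$ the best observed value. With $Z$ standard normal in $\mathbb R^K$, a posterior draw of the outputs at $x$ is given by
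$$\widehat h_k(x;Z)=\mu_{n,k}(\zeta_k)+\sigma_{n,k}(\zeta_k)Z_k,\qquad \zeta_k=\zeta_k(x;Z)=\big(x_{I(k)},\widehat h_{J(k)}(x;Z)\big).$$
The acquisition function is $\text{EI-FN}_n(x)=\mathbb E_n[\{g(x)-g_n^*\}^+]$. Starting from a fixed nonempty finite set of distinct points, $x_{n+1}$ is any measurably chosen maximizer. We write
$$\varepsilon_n=\max_{x\in\mathbb X}\text{EI-FN}_n(x)>0,\qquad \ell_n=\max\{1,\log(1/\varepsilon_n)\}.$$
Almost surely $\ell_n\to\infty$ (Lemma A.2).

## 4 Long-Run Behavior of EI-FN

### 4.1 Record Breaking in Tree Networks

Let $[a_k,b_k]$ be the range of $h_k$. In a tree, the inputs that node $k$ can receive form the box
$$R_k=[0,1]^{I(k)}\times\prod_{j\in J(k)}[a_j,b_j].$$
The *observed range* $O_{n,k}$ is the convex hull of $h_k(x_1),\dots,h_k(x_n)$, and we set $R_{n,k}=[0,1]^{I(k)}\times\prod_{j\in J(k)}O_{n,j}$. For $z\in R_k$, define the *record gap*
$$\rho_k(z)=\min\{f_k(z)-a_k,\ b_k-f_k(z)\}\quad(k<K),\qquad \rho_K(z)=b_K-f_K(z).$$
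It does not depend on any function downstream of $k$. Finally, let $z_{n+1,k}$ be the input of node $k$ at $x_{n+1}$, and let $\widehat z_{n+1,k}=\zeta_k(x_{n+1};0)$ be its prediction at time $n$.

**Theorem 1.** *In a tree network, the following hold almost surely.*

*(a) For every $k$, the evaluated inputs of node $k$ are dense in $R_k$, and*
$$\sup_{z\in R_{n,k}}\Big\{\sqrt{2\ell_n}\,\sigma_{n,k}(z)-\rho_k(z)\Big\}^+\to0 .$$

*(b) The chosen point makes this bound tight at some node:*
$$\min_{k}\Big|\sqrt{2\ell_n}\,\sigma_{n,k}(\widehat z_{n+1,k})-\rho_k(z_{n+1,k})\Big|\to0 .$$

Thus EI-FN keeps every node about $\sqrt{2\ell_n}$ standard deviations or more from a record, and evaluates where this margin is exhausted. By (a), it is consistent, but it also finds the maximum and the minimum of every intermediate output. No reachable input of any node is dismissed. The proof is in §B.

### 4.2 Allocation of the Budget for Nodes in Series

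Now let $g(x)=f_2(f_1(x))$ and $\rho=\rho_1$. Almost surely, the set $\mathcal E=\{\rho=0\}$ consists of two points, the minimizer and maximizer of $f_1$, and $f_2$ has a unique maximizer $y^*$ on $[a_1,b_1]$ (Lemma A.3).

We call $y^*$ *regular* if, at every $x$ with $f_1(x)=y^*$, there are $x^\pm\in\mathbb X$ with $\pm\nabla f_1(x)\cdot(x^\pm-x)>0$. This implies $a_1<y^*<b_1$. Let $\pi_n=n^{-1}\sum_{i\le n}\delta_{x_i}$.

**Theorem 2.** *Suppose that $\nu_2>2$, $\nu_1\le\nu_2$ and $D>2\nu_1$.*

*(a) Let $\nu_1>2$. Almost surely on the event $a_1<y^*<b_1$, the probability measure*
$$\pi(dx)\ \propto\ \min\{f_1(x)-\min f_1,\ \max f_1-f_1(x)\}^{-D/\nu_1}\,dx$$
*is well defined, and every cube $Q\subset\mathbb X$ satisfies*
$$A^{-1}\pi(Q)\le\liminf_n\pi_n(Q)\le\limsup_n\pi_n(Q)\le A\,\pi(Q).$$
*The constant $A$ depends only on $D$ and the kernel of $f_1$.*

*(b) Let $\nu_1<2$. Almost surely on the event that $y^*$ is regular and $\mathcal E$ meets the interior of $\mathbb X$, we have $\pi_n(U)\to1$ for every neighborhood $U$ of $\mathcal E$. With positive probability, $\pi_n$ converges weakly to the point mass at the unique global minimizer of $g$.*

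The event in (a) has positive probability. For $D\ge6$, part (a) covers Matérn-5/2 kernels at both nodes, the family used in the original experiments. The law $\pi$ does not involve $f_2$. Its density is bounded near the maximizers of $g$ and unbounded near two suboptimal points. For $D\ge4$, part (b) covers a Matérn-3/2 inner node and a Matérn-5/2 outer node.

Theorem 1 alone does not give this result, since it allows arbitrarily many evaluations near the optimum. The main work in §C is to show that there are few, although EI-FN cannot choose the input of $f_2$ directly.

### 4.3 Limit Points for Nodes in Parallel

Suppose instead that $g(x)=\sum_k f_k(x_{I(k)})$, where the nonempty sets $I(k)$ partition the variables. The summands are observed and have the priors of §3, and the final addition is known. Let $x^*$ be the almost surely unique maximizer of $g$.

**Proposition 1.** *Almost surely, the set of limit points of $(x_n)$ is exactly*
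$$\{x\in\mathbb X:\ x_{I(k)}\ne x^*_{I(k)}\text{ for at most one }k\}.$$

With two or more summands this set has measure zero, although $\text{EI-FN}_n$ is positive almost everywhere for every $n$. This confirms the expectation of Astudillo and Frazier (2021) that non-dense sampling occurs beyond their example. It also shows that EI-FN eventually explores one summand at a time, although each evaluation could explore all of them. The proof is in §D.

## 5 Conclusion

When downstream nodes are unknown, the long-run exploration of an intermediate node is governed by the ends of its range. For two nodes in series, this effect can take over the whole budget. It is driven by prior uncertainty about inputs that never occur, which suggests that known bounds on intermediate outputs are worth building into the model.

Our results have limitations. First, they are asymptotic and assume fixed hyperparameters and exact maximization. They concern values of EI-FN that a Monte Carlo approximation of fixed size would not resolve, and we have not studied numerically when this regime begins. Second, Theorem 2(a) determines the allocation only up to constant factors. Third, we do not know whether $D>2\nu_1$ is necessary, or what the full allocation is in deeper networks.

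## A Auxiliary Results

We use standard properties of the Matérn-$\nu$ kernel on $\mathbb R^d$. Its spectral density is comparable to $(1+|\xi|)^{-2\nu-d}$. Its RKHS $\mathcal H$ is $H^{\nu+d/2}(\mathbb R^d)$, which embeds in the Hölder space $C^\nu$ for non-integer $\nu$. Its sample paths are $C^{\nu'}$ on compact sets for every $\nu'<\nu$, with norms having all moments.

**Lemma A.1.** *Let $\sigma_n$ be the posterior standard deviation given arbitrary points $z_1,\dots,z_n\in\mathbb R^d$. The following hold with constants depending only on the kernel and, in (iii), on $c_0$.*

*(i) $\sigma_n$ is bounded and Lipschitz, and $\sigma_n(z)\ge c\min\{1,\min_i|z-z_i|\}^\nu$.*

*(ii) If $d=1$ and an interval of length $r$ contains $\lceil\nu\rceil$ distinct $z_i$, then $\sigma_n\le Cr^\nu$ on it.*

*(iii) Let $\gamma=\min\{1,\nu-1\}$. Suppose $\sigma_n\le s\le1$ on a box with sides at least $c_0$. For $z$ in the box and any $z'$,*
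$$|\sigma_n(z')-\sigma_n(z)|\le C\big(s^{\gamma/(1+\gamma)}|z'-z|+|z'-z|^{1+\gamma}\big).$$

*(iv) For $r,s\in(0,1]$, a cube of side $r$ contains at most $C(r^ds^{-d/\nu}+\log(2/s))$ points $z_{i+1}$ with $\sigma_i(z_{i+1})\ge s$.*

*Proof.* We have $\sigma_n(z)=\sup\phi(z)$, over $\phi$ in the unit ball of $\mathcal H$ vanishing at $z_1,\dots,z_n$. These $\phi$ are bounded in $C^\nu$. A smooth bump of height 1 and radius $r\le1$ has norm at most $Cr^{-\nu}$. This gives (i).

For (ii), Rolle's theorem gives each derivative of $\phi$ up to order $\lfloor\nu\rfloor$ a zero in the interval. Bound the highest by Hölder continuity and integrate.

For (iii), a difference quotient with step $u\le c_0/2$ gives $|\nabla\phi(z)|\le C(s/u+u^\gamma)$. Take $u$ proportional to $s^{1/(1+\gamma)}$ and apply Taylor's formula.

For (iv), take $N$ such points, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of their kernel matrix. Its determinant is a product of conditional variances, each at least $s^2$. Its trace gives $\lambda_i\le CN/i$.

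On a cube of side $u\le1$, averaged Taylor polynomials approximate the unit ball of $\mathcal H$ linearly, with uniform error $Cu^\nu$, from a space of fixed dimension $m$ (Dupont and Scott, 1980). Subdivide the given cube. For $i>2m$, it follows that all kernel sections centered in it lie within $e_i=Cr^\nu i^{-\nu/d}$ of a subspace of $\mathcal H$ of dimension at most $i/2$. Hence $\sum_{j>i/2}\lambda_j\le Ne_i^2$, and
$$\lambda_i\le C(N/i)^{1+2\nu/d}\beta^2,\qquad \beta=r^\nu N^{-\nu/d}.$$
We may assume $N\ge8m\log(2/s)$. Multiplying the eigenvalue bounds and using $N^N/N!\le e^N$ gives $s^N\le C^N\beta^{N-2m}$. Thus $\beta\ge cs^{1+4m/N}\ge c's$, which is the claim. ∎

From now on, $c,C>0$ may depend on the realization, but not on $n$ or $x$.

**Lemma A.2.** *Almost surely:*

*(i) $\mu_{n,k}$ converges in $C^{\lfloor\nu_k\rfloor}$ on compact sets, to a limit that equals $f_k$ on the closure of the evaluated inputs;*

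*(ii) $\varepsilon_n\to0$;*

*(iii) for each $\eta>0$, the event $|Z|^2>2(1+\eta)\ell_n$ contributes $o(\varepsilon_n)$ to $\text{EI-FN}_n(x)$, uniformly in $x$.*

*Proof.* Part (i) follows from the convergence of the Banach-valued martingale $\mathbb E_nf_k$, which interpolates the data.

By stationarity, $\mathbb E\sup_{|z|\le r}|f_k(z)|^p$ grows at most polynomially in $r$. Since $f_k$ is independent of the upstream functions, induction shows that $\|g\|_\infty$ has all moments. The improvements telescope, so $\mathbb E\sum_n\varepsilon_n\le2\mathbb E\|g\|_\infty$. This gives (ii).

For each $p$, the martingale $\mathbb E_n\|g\|_\infty^p$ is almost surely bounded. The event in (iii) has probability at most $C\varepsilon_n^{1+\eta/2}$, so Hölder's inequality with large $p$ proves (iii). ∎

**Lemma A.3.** *On a fixed box, a Matérn GP $f$ almost surely has a unique maximizer $e$, and $f(e)-f(x)\ge c|x-e|^2$. The same holds for $-f$.*

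*Proof.* We use a standard perturbation argument. The function $V(p)=\max_x\{f(x)+p\cdot x\}$ is convex. By Alexandrov's theorem, for almost every $p$ there is $e$ with $V(p+u)\le V(p)+e\cdot u+C|u|^2$ for small $u$. Then
$$f(x)+p\cdot x\le V(p)-u\cdot(x-e)+C|u|^2.$$
Taking $u$ to be a small multiple of $x-e$ proves the claim for $f(x)+p\cdot x$. By Fubini's theorem, it holds almost surely for some fixed $p$. By the Cameron–Martin theorem, the laws of $f$ and $f(x)+p\cdot x$ on the box are equivalent. ∎

We apply this to $f_2$ on $[a_1,b_1]$ by conditioning on $f_1$.

## B Proof of Theorem 1

Let $S$ be a set of nodes, none upstream of another. Let $\Psi_S(y,x)$ be the expected improvement at time $n$ when $\widehat h_j$ is overwritten by $y_j$ for $j\in S$. In a tree, $\Psi_S$ does not depend on the variables feeding the subtrees that end in $S$, and
$$\text{EI-FN}_n(x)=\mathbb E_Z\Psi_S(\widehat h_S(x;Z),x).$$
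The next two lemmas show that outputs within the observed range are worth little on average, whereas outputs beyond the true range keep their value.

**Lemma B.1.** *For all $n$ and $x$, $\ \int_{\prod_{j\in S}O_{n,j}}\Psi_S(y,x)\,dy\le C\varepsilon_n$.*

*Proof.* For $j\in S$, take two evaluated points whose values of $h_j$ are the endpoints of $O_{n,j}$. Move the variables of the subtree ending in $j$ along the segment between these points, with parameter $u_j\in[0,1]$. Keep the other variables as in $x$, and call the result $x(u)$.

Posterior variances vanish at evaluated inputs. Hence, for every $Z$, the path $u_j\mapsto\widehat h_j(x(u);Z)$ joins the endpoints of $O_{n,j}$. For $|Z|_\infty\le1$ it is $C$-Lipschitz, by Lemmas A.1(i) and A.2(i).

A $C$-Lipschitz real path $\Gamma$ satisfies
$$\int F(\Gamma(u))\,du\ge C^{-1}\int_{\operatorname{image}\Gamma}F(y)\,dy\qquad\text{for Borel }F\ge0. \tag{1}$$
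Applying this in each coordinate, and integrating over $|Z|_\infty\le1$, gives
$$\varepsilon_n\ge\int\text{EI-FN}_n(x(u))\,du\ge c\int_{\prod_{j\in S}O_{n,j}}\Psi_S(y,x)\,dy.\qquad∎$$

**Lemma B.2.** *For $\eta\in(0,1]$, there is $c_\eta>0$ such that $\Psi_{\{k\}}(y,x)\ge c_\eta$ for all $n$ and $x$, whenever $y\in[b_k+\eta,b_k+2]$, or $k<K$ and $y\in[a_k-2,a_k-\eta]$.*

*Proof.* We use downward induction. For $k=K$, the improvement is at least $\eta$.

For $k<K$, let $k'$ be the child of $k$. On $|Z|_\infty\le1$, the input of $k'$ is bounded. It is also at distance at least $\eta$ from all evaluated inputs of $k'$. The output of $k'$ is then conditionally normal with bounded mean and, by Lemma A.1(i), variance bounded above and below. It therefore falls in $[b_{k'}+1,b_{k'}+2]$ with probability bounded below, and the induction hypothesis applies. ∎

*Proof of Theorem 1(a).* We use induction on $k$. By the induction hypothesis, $O_{n,j}$ converges to $[a_j,b_j]$ for $j\in J(k)$. These intervals are nondegenerate, since a Matérn path is almost surely nonconstant on every open set.

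Let $\widehat\rho(z)$ be the distance from $\mu_{n,k}(z)$ to $\{a_k,b_k\}$, or to $b_K$ if $k=K$. Fix $\eta\in(0,1]$, and take $z\in R_{n,k}$ with $s=\sigma_{n,k}(z)\ge\eta/\sqrt{\ell_n}$. Vary the parent coordinates of $z$ over a cube of side $1/\ell_n$ within the observed ranges. On this cube, the posterior mean is $\mu_{n,k}(z)+o(1)$ and the standard deviation is $s(1+o(1))$, uniformly in $z$.

The output therefore overshoots the relevant endpoint by an amount in $[\eta,2\eta]$ with probability at least
$$P=c_\eta\exp\left(-(1+o(1))\frac{(\widehat\rho(z)+2\eta)^2}{2s^2}\right).$$
Lemma B.2, together with Lemma B.1 for $S=J(k)$, gives $\varepsilon_n\ge c_\eta\ell_n^{-K}P$. If $J(k)$ is empty, Lemma B.1 is not needed. Taking logarithms,
$$\sqrt{2\ell_n}\,s\le(1+o(1))(\widehat\rho(z)+2\eta).$$
This also holds trivially when $s<\eta/\sqrt{\ell_n}$.

Since $\widehat\rho$ is bounded, $\sigma_{n,k}\le C/\sqrt{\ell_n}$ on $R_{n,k}$. By Lemma A.1(i), the evaluated inputs are dense in $R_k$. Hence $O_{n,k}\to[a_k,b_k]$, and $\mu_{n,k}\to f_k$ and $\widehat\rho\to\rho_k$ uniformly on $R_k$. Letting $\eta\downarrow0$ completes the induction. ∎

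*Proof of Theorem 1(b).* Let $x=x_{n+1}$, and let $\varphi$ be the standard normal density. For $j<K$, let $B_j$ be the event that
$$\widehat h_j\in O_{n,j}\quad\text{and}\quad\varphi(Z_j)\le\theta\,\sigma_{n,j}(\zeta_j).$$
On $B_j$, the conditional density of $\widehat h_j$ given its input is at most $\theta$. By Lemma B.1, $B_j$ contributes at most $C\theta\varepsilon_n$ to $\text{EI-FN}_n(x)=\varepsilon_n$. Fix $\theta$ so that these contributions sum to at most $\varepsilon_n/2$.

Fix $\eta>0$. By Lemma A.2(iii), for large $n$ there is a value of $Z$ outside all the $B_j$ with $\widehat h_K>g_n^*$ and $|Z|^2\le2(1+\eta)\ell_n$. Let $k$ be the first node with $\widehat h_k\notin O_{n,k}$. It exists because $\widehat h_K$ lies above $O_{n,K}$.

For $j\le k$ we have $\zeta_j\in R_{n,j}$, so $\sigma_{n,j}(\zeta_j)\le C/\sqrt{\ell_n}$. For $j<k$, the failure of $B_j$ then gives
$$\sigma_{n,j}(\zeta_j)|Z_j|\le C\sqrt{\log\ell_n/\ell_n}.$$
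The posterior means are uniformly Lipschitz on bounded sets and converge to $f_j$ uniformly on $R_j$. Consequently,
$$|\zeta_k-\widehat z_{n+1,k}|\le C\sqrt{\log\ell_n/\ell_n},\qquad|\zeta_k-z_{n+1,k}|=o(1). \tag{2}$$

Since $\widehat h_k$ leaves $O_{n,k}$, upward if $k=K$, we have $\sigma_{n,k}(\zeta_k)|Z_k|\ge\rho_k(\zeta_k)-o(1)$. With part (a), this gives
$$(1+\eta)^{-1/2}\rho_k(\zeta_k)-o(1)\le\sqrt{2\ell_n}\,\sigma_{n,k}(\zeta_k)\le\rho_k(\zeta_k)+o(1).$$
By (2) and Lemma A.1(iii), $\sigma_{n,k}(\widehat z_{n+1,k})-\sigma_{n,k}(\zeta_k)=o(\ell_n^{-1/2})$. Also $\rho_k(z_{n+1,k})-\rho_k(\zeta_k)=o(1)$. Let $\eta\downarrow0$. ∎

## C Proof of Theorem 2

Write $\nu=\nu_1$, $L_n=\max_{i\le n}\ell_i$ and $s_n=\sigma_{n,1}(x_{n+1})$. We have $s_n>0$, because EI-FN vanishes at evaluated points. In particular, the observed values of $f_1$ are almost surely distinct.

By Theorem 1(a) and Lemma A.1(i), every point of $\mathbb X$ is within $C\ell_n^{-1/(2\nu)}$ of an evaluated point. Therefore the endpoints of $O_{n,1}$ are within $C\ell_n^{-1/(2\nu)}$ of $a_1$ and $b_1$. Moreover, since $D>2\nu$,
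$$L_n\le Cn^{2\nu/D},\qquad L_n\log n=o(n). \tag{3}$$

**Lemma C.1.** *Almost surely on the event that $y^*$ is regular, all but $o(n)$ of the steps $i\le n$ satisfy*
$$\rho(x_{i+1})\le3s_i\sqrt{\ell_i}+C\ell_i^{-1/(2\nu)}\qquad\text{and}\qquad s_i\sqrt{\ell_i}\ge c\,\ell_i^{-1/(2\nu_2)}. \tag{4}$$

*Proof.* Consider a large $n$, and drop it from $\varepsilon$, $\ell$ and $s$. Let $x^\circ$ be the best evaluated point, and set
$$y^\circ=f_1(x^\circ),\quad O=O_{n,1},\quad w=\sqrt\varepsilon,\quad t(y)=\max\{|y-y^\circ|,w\},\quad\psi(y)=\mathbb E_n\{f_2(y)-g_n^*\}^+.$$
Theorem 1(a) gives $y^\circ\to y^*$. The next inner output $Y=f_1(x_{n+1})$ is conditionally normal with mean $\bar y$, variance $s^2$ and density $p$, and $\varepsilon=\int\psi p$.

*Step 1: local averaging.* We claim that
$$\int_{O\cap[y^\circ-T,\,y^\circ+T]}\psi\le CT\varepsilon\qquad\text{for all }T>0. \tag{5}$$
The point $x^\circ$ approaches the compact set $\{f_1=y^*\}$, and $\mu_{n,1}\to f_1$ in $C^1(\mathbb X)$. By regularity, there are constants $c,u_0>0$ and points $x^\pm\in\mathbb X$ with
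$$\pm\big(\mu_{n,1}(x^\circ+u(x^\pm-x^\circ))-y^\circ\big)\ge cu\qquad(0\le u\le u_0).$$
Let $T\le T_0=cu_0$. For $\pm Z_1\in[0,1]$, the corresponding path of $\widehat h_1$ over $u\in[0,T/c]$ covers the interval from $y^\circ$ to $y^\circ\pm T$. So (1) gives (5). For $T>T_0$, use Lemma B.1. After shrinking $T_0$, we may assume $[y^\circ-T_0,y^\circ+T_0]\subset O$.

*Step 2: the outer function near the optimum.* On compact sets, the martingale $\mathbb E_n\sup|f_2''|$ is almost surely bounded. Since $f_2(y^\circ)=g_n^*$, Taylor's formula gives
$$\psi(y^\circ+u)+\psi(y^\circ-u)\ge u\,\mathbb E_n|f_2'(y^\circ)|-Cu^2\qquad(0\le u\le w).$$
Integrating and using (5) with $T=w$ yields $\mathbb E_n|f_2'(y^\circ)|\le Cw$.

The slope $f_2'(y^\circ)$ is conditionally normal. By the Borel–Cantelli lemma, eventually $|f_2'(y^\circ)|\le Cw\sqrt{\log n}$. Lemma A.3 gives $f_2''(y^*)<0$, so
$$|y^\circ-y^*|\le Cw\sqrt{\log n},\qquad\max g-g_n^*\le C\varepsilon\log n. \tag{6}$$

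We also have $|\mu_{n,2}'(y^\circ)|\le Cw$, and $\mu_{n,2}$ converges in $C^2$ to a function equal to $f_2$ on $[a_1,b_1]$. Take a small fixed neighborhood $V$ of $[a_1,b_1]$. Then $\mu_{n,2}''\le-c$ near $y^*$, and $\mu_{n,2}-g_n^*\le-c$ elsewhere on $V$. Hence
$$\mu_{n,2}(y)-g_n^*\le Cw|y-y^\circ|-c|y-y^\circ|^2\qquad(y\in V). \tag{7}$$

Call $y\in V$ *promising* if $\psi(y)\ge\varepsilon/4$. Every promising $y$ satisfies one of the following:

- (I) $\sigma_{n,2}(y)\ge c\,t(y)^2/\sqrt\ell$;
- (II) $t(y)\le Cw$ and $\mu_{n,2}(y)-g_n^*\ge\varepsilon/8$.

Indeed, if $t(y)$ exceeds a large multiple of $w$, then $\Delta=g_n^*-\mu_{n,2}(y)\ge c\,t(y)^2$ by (7). The bound $\psi\le\sigma_{n,2}\,\varphi(\Delta/\sigma_{n,2})$ then gives (I). Otherwise, $\psi\le\{\mu_{n,2}-g_n^*\}^++\sigma_{n,2}$ gives (I) or (II).

*Step 3: a reward with sublinear total.* For rational $\theta\in(0,1/2)$, define
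$$\delta(y)=\theta\min\big\{t(y),\ (t(y)^2/\sqrt\ell)^{1/\nu_2}\big\}.$$
Let $F_n$ be the event that fewer than $q=\lceil\nu_2\rceil$ earlier values of $f_1$ lie within $\delta(Y)$ of $Y$. Set
$$W_n=\min\{t(Y)/\delta(Y),\,n^{1/3}\}\,\mathbf 1_{F_n}+\mathbf 1\{g_{n+1}^*-g_n^*\ge\varepsilon_n/16\}.$$
We claim that $\sum_{i\le n}W_i=O(L_n\log n)$.

For the first term, group the steps by the dyadic interval $[T,2T)$ containing $t(Y)$. There are $O(L_n)$ groups, all with $T\le C$. Within a group, (6) gives $|Y-y^*|\le CT\sqrt{\log n}$, and
$$\delta(Y)\ge\delta_T=\theta\min\{T,(T^2/\sqrt{L_n})^{1/\nu_2}\}.$$
An interval of length $\delta_T$ contains at most $q$ rewarded values from the group, and each earns at most $2T/\delta_T$. Since $\nu_2>2$, the total is at most
$$C\sqrt{\log n}\sum_T(T/\delta_T)^2\le C\theta^{-2}\sqrt{\log n}\sum_T\big(1+T^{2-4/\nu_2}L_n^{1/\nu_2}\big)=O(L_n\sqrt{\log n}).$$

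For the second term, group the steps by the dyadic interval $[u,2u)$ containing $\varepsilon_i$. There are again $O(L_n)$ groups. At the first step of a group, (6) bounds the remaining regret by $Cu\log n$. Each rewarded step removes at least $u/16$ of it, so the group earns $O(\log n)$. This proves the claim.

Since $W_i\le2i^{1/3}$, the martingale strong law gives $\sum_{i\le n}(W_i-\mathbb E_iW_i)=o(n)$. Together with (3), we obtain, almost surely for all rational $\theta$ at once,
$$\sum_{i\le n}\mathbb E_iW_i=o(n). \tag{8}$$

*Step 4: productive steps are rare.* Call a step *$\lambda$-productive* if some promising $y$ satisfies
$$\mathbb P_n\big(|Y-y|\le\delta(y)\big)\ge\lambda\,\delta(y)/t(y).$$
Suppose that $|Y-y|\le\delta(y)$. Then $t(Y)\ge t(y)/2$ and $\delta(Y)\le2\delta(y)$.

In case (I), if $F_n$ failed, Lemma A.1(ii) would give $\sigma_{n,2}(y)\le C\theta^{\nu_2}t(y)^2/\sqrt\ell$. This contradicts (I) for small $\theta$. Also, $t(y)/\delta(y)\le C\theta^{-1}\ell^{1/4}\le n^{1/3}$ eventually, by (3). So $W_n\ge t(y)/(4\delta(y))$.

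In case (II), $\delta(y)=\theta t(y)$ eventually, because $w=e^{-\ell/2}$. We have $|\mu_{n,2}'|\le Cw$ between $y$ and $Y$. For small $\theta$, therefore,
$$\mu_{n,2}(Y)-g_n^*\ge\varepsilon/8-C\theta\varepsilon\ge\varepsilon/16.$$
Given $Y$, we then have $W_n\ge1$ with probability at least $1/2$.

Fix such a $\theta$. At a $\lambda$-productive step, $\mathbb E_nW_n\ge\lambda\theta/2$ in both cases. By (8), for each $\lambda>0$ only $o(n)$ steps are $\lambda$-productive.

*Step 5: steps with $\int_O\psi p\ge\varepsilon/2$ are productive.* Suppose that every promising $y\in O$ has $p(y)t(y)<\lambda\le1$. Split $O$ into the sets $S_T=\{y\in O:T\le t(y)<2T\}$, for $T=w,2w,4w,\dots$. By (5),
$$\int_O\psi p\le\frac\varepsilon4+C\varepsilon\sum_T\min\Big\{\lambda,\ T\sup_{S_T}p\Big\}.$$

Let $v=\max\{|\bar y-y^\circ|,s\}$. The normal density satisfies
$$p(y)\le C\min\{1/s,\ 1/|y-\bar y|,\ s/|y-\bar y|^2\}.$$
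Thus $T\sup_{S_T}p\le CT/v$ when $T\le v/4$, and $T\sup_{S_T}p\le Cv/T$ when $T\ge2v$ and $T>w$. At most four values of $T$ remain. Using $\min\{\lambda,u\}\le\sqrt{\lambda u}$, the sum is at most $C\sqrt\lambda$. For a small fixed $\lambda$, this gives $\int_O\psi p<\varepsilon/2$.

Hence, if $\int_O\psi p\ge\varepsilon/2$, some promising $y$ has $p(y)\ge\lambda/t(y)$. Every normal law satisfies
$$\mathbb P(|Y-y|\le\delta)\ge c\min\{1,\delta p(y)\}.$$
To see this, integrate from $y$ toward $\bar y$ if $|y-\bar y|\ge\delta/2$, and over $[\bar y-\delta/2,\bar y+\delta/2]$ otherwise. The step is therefore $c\lambda$-productive.

*Step 6: the remaining steps.* At these steps, $\int_{O^c}\psi p>\varepsilon/2$. By Lemma A.2(iii) with $\eta=1$, there is $y\notin O$ with $\psi(y)\ge\varepsilon/4$ and $|y-\bar y|\le2s\sqrt\ell$.

Suppose that $s\sqrt\ell\le c_1\ell^{-1/(2\nu_2)}$. Then $y\in V$, since $\bar y$ is within $o(1)$ of $[a_1,b_1]$. Also $t(y)\ge T_0$, so $\delta(y)\ge3s\sqrt\ell$ if $c_1$ is small. The step is then $1/2$-productive. Hence the second inequality in (4) fails only $o(n)$ times.

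The innovations $(Y-\bar y)/s$ at successive steps are independent standard normals, and $\ell\to\infty$. So $|Y-\bar y|\le s\sqrt\ell$ at all but $o(n)$ steps. Then $Y$ is within $3s\sqrt\ell$ of the complement of $O$. The bound on the endpoints of $O$ gives the first inequality in (4). ∎

Define $\omega(Q)=\int_Q\rho(x)^{-D/\nu}dx$.

**Lemma C.2.** *If $1<\nu<2$, then $\omega(\mathbb X)=\infty$ almost surely on the event that $\mathcal E$ meets the interior of $\mathbb X$.*

*Proof.* For $e\in\mathbb X$ and $N\in\mathbb N$, let
$$H(e,u)=\frac{f_1(e+u)-f_1(e)-\nabla f_1(e)\cdot u}{|u|^\nu},\qquad M_N(e)=\int_{2^{-N}\le|u|\le1}H(e,u)^2\frac{du}{|u|^D}.$$
The spectral representation and the bound $|\exp(ir)-1-ir|\le2\min\{|r|,r^2\}$ give
$$|\operatorname{Cov}(H(e,u),H(e,v))|\le C\int_0^\infty\chi(|u|r)\chi(|v|r)\frac{dr}r,\qquad\chi(r)=\min\{r^{1-\nu},r^{2-\nu}\}.$$
The function $\chi$ is bounded and integrable against $dr/r$. On $L^2(|u|^{-D}du)$ over the above shell, the covariance operator therefore has trace at most $CN$ and, by Schur's test, norm at most $C$. Diagonalizing it gives $\mathbb E\exp(cM_N(e))\le\exp(CN)$, with deterministic constants.

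Let $\gamma=(\nu-1)/2$, and take a grid in $\mathbb X$ of spacing $2^{-N\nu/\gamma}$. It has $\exp(O(N))$ points. By a union bound and the Borel–Cantelli lemma, $M_N\le CN$ on this grid for all large $N$. Since $f_1\in C^{1+\gamma}$ locally, moving $e$ to the nearest grid point changes $H(e,u)$ by at most $C$ on the shell. Hence $\sup_eM_N(e)\le CN$.

At an interior point $e\in\mathcal E$, we have $\nabla f_1(e)=0$, so $\rho(e+u)\le|H(e,u)||u|^\nu$ for $|u|\le r_0$, say. The measure $|u|^{-D}du$ gives $\{2^{-N}\le|u|\le r_0\}$ a mass of order $N$. By Markov's inequality, $\rho(e+u)\le C|u|^\nu$ on at least half of this mass. Thus $\omega(\mathbb X)\ge cN$ for all large $N$. ∎

*Proof of Theorem 2.* We first derive three estimates on the event that $y^*$ is regular. Let $\Lambda_n=L_n^{D/(2\nu)}$ and $N_n(Q)=n\pi_n(Q)$. Let $N_n'(Q)$ count only the evaluations satisfying (4), so that $N_n(Q)=N_n'(Q)+o(n)$. Cubes are closed, and $c_*,C_*$ depend only on $D$ and the inner kernel.

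*Lower bound.* Fix $\eta>0$. Posterior variances decrease with time, so Theorem 1(a) gives $\sigma_{n,1}\le(\rho+\eta)/\sqrt{L_n}$ eventually. By Lemma A.1(i), each $x$ is then within
$$C_*\big((\rho(x)+\eta)/\sqrt{L_n}\big)^{1/\nu}$$
of an evaluated point. Partition $Q$ into subcubes and pack each with balls of the largest such radius on that subcube. Letting $n\to\infty$, then refining the partition, and then letting $\eta\downarrow0$, we obtain
$$\liminf_nN_n(Q)/\Lambda_n\ge c_*\,\omega(Q). \tag{9}$$

*Upper bound away from $\mathcal E$.* If $Q\cap\mathcal E=\emptyset$, all but finitely many steps counted by $N_n'(Q)$ have $s_i\ge\rho(x_{i+1})/(4\sqrt{L_n})$. Apply Lemma A.1(iv) to each subcube and refine the partition. This gives
$$\limsup_nN_n'(Q)/\Lambda_n\le C_*\,\omega(Q). \tag{10}$$

*Upper bound near a sharp extreme.* Call $e\in\mathcal E$ *sharp* if $\rho(x)\ge c|x-e|^\alpha$ near $e$, for some $\alpha\in(0,\nu)$. Since $\nu\le\nu_2$, the two inequalities in (4) imply, near such a point,
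$$s_i\ge c\,L_n^{-1/2}\max\{|x_{i+1}-e|,\ r_n\}^\alpha,\qquad r_n=L_n^{-1/(2\alpha\nu_2)}.$$
Split a small ball $B(e,r)$ into $B(e,r_n)$ and $O(\log L_n)$ dyadic shells. By Lemma A.1(iv), the piece of radius $u$ contains at most $C(u^{D(1-\alpha/\nu)}\Lambda_n+\log L_n)$ counted evaluations. Hence
$$\limsup_nN_n'(B(e,r))/\Lambda_n\le Cr^{D(1-\alpha/\nu)}. \tag{11}$$

*Part (a).* We first check regularity. Bulinskaya's lemma states that a $C^1$ random map from $\mathbb R^j$ to $\mathbb R^{j+1}$ with uniformly bounded one-point densities almost surely misses any given point (Adler and Taylor, 2007, §11.2). Apply it to $f_1$ and its tangential gradient on each face of $\mathbb X$, including the interior and the vertices. It follows that a fixed level is almost surely not a critical value on any face.

The strict local maximizers of $f_2$ are countable and independent of $f_1$, so none of them is such a critical value. An interior $y^*$ is one of these maximizers, and is therefore almost surely regular.

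By Lemma A.3, both extremes are sharp with $\alpha=2<\nu$, and $\omega(\mathbb X)<\infty$. Letting $r\downarrow0$ in (11) extends (10) to all cubes. Taking $Q=\mathbb X$ shows that all limit points of $n/\Lambda_n$ lie in $[c_*\omega(\mathbb X),C_*\omega(\mathbb X)]$. Dividing proves (a), with $A=C_*/c_*$.

*Part (b).* Lemma C.2 and (9) give $\Lambda_n=o(n)$. By (10), $\pi_n(Q)\to0$ for each cube disjoint from $\mathcal E$, which proves the first claim. By (11), a small ball around a sharp extreme also receives a vanishing share.

For the second claim, let $u=(1/3,\dots,1/3)$, and consider
$$F_1(x)=|x-u|^2,\qquad F_2(y)=-(y-y_0)^2,\qquad y_0=4D/9-1/10.$$
These functions extend from $\mathbb X$ and $[-1,D]$ to elements of the respective RKHSs. Every neighborhood of $(F_1,F_2)$ in $C^1(\mathbb X)\times C^2([-1,D])$ therefore has positive prior probability. In a small enough neighborhood, the following hold.

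- The minimizer $e$ of $f_1$ is interior.
- The maximizer of $f_1$ is the vertex $\mathbf 1=(1,\dots,1)$. All partial derivatives are positive there, so it is sharp with $\alpha=1$.
- The value $y^*$ is close to $y_0$. The set $\{f_1=y^*\}$ lies in $(2/3,1]^D\setminus\{\mathbf 1\}$, where all partial derivatives are positive. So $y^*$ is regular, with $x^+=\mathbf 1$ and $x^-=u$.
- The function $f_2$ is strictly concave on $[-1,D]$, and $f_2(a_1)<f_2(b_1)$. So $e$ is the unique global minimizer of $g$.

On this event, $\pi_n\to\delta_e$ weakly almost surely. The same construction shows that the event in (a) has positive probability. ∎

## D Proof of Proposition 1

Here $g(x)$ is conditionally normal, with mean $\mu_n=\sum_k\mu_{n,k}$ and variance $\sigma_n^2=\sum_k\sigma_{n,k}^2$. Lemma A.2 holds with the same proof.

Since $\mu_n-g_n^*$ is bounded and $\varepsilon_n\to0$, we have $\sigma_n\to0$ uniformly. By Lemma A.1(i), the evaluated inputs of each summand are dense, so $\mu_n\to g$ uniformly. The inequality $\varepsilon_n\ge\max\mu_n-g_n^*$ then gives $g_n^*\to\max g$.

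Let $\Delta_k(x)=f_k(x^*_{I(k)})-f_k(x_{I(k)})\ge0$ and $\Delta=\sum_k\Delta_k$. The normal tail calculation in the proof of Theorem 1(a), applied to $g(x)$, gives
$$\sqrt{2\ell_n}\,\sigma_n(x)\le\Delta(x)+o(1)$$
uniformly in $x$. Apply this at the point that agrees with $x$ on $I(k)$ and with $x^*$ elsewhere. We obtain $\sqrt{2\ell_n}\,\sigma_{n,k}(x_{I(k)})\le\Delta_k(x)+o(1)$.

By Lemma A.2(iii), for each $\eta>0$ and large $n$, some $Z$ with $|Z|^2\le2(1+\eta)\ell_n$ produces an improvement at $x_{n+1}$. The Cauchy–Schwarz inequality gives $\Delta(x_{n+1})\le\sqrt{2\ell_n}\,\sigma_n(x_{n+1})+o(1)$. Every limit point $x$ therefore satisfies
$$\Big(\sum_k\Delta_k(x)\Big)^2\le\sum_k\Delta_k(x)^2.$$
So at most one $\Delta_k(x)$ is positive. By Lemma A.3, $x$ differs from $x^*$ in at most one block.

Conversely, fix $k$ and $z\in[0,1]^{I(k)}$ with $z\ne x^*_{I(k)}$. By density and compactness, some limit point $x$ has $x_{I(k)}=z$. By the first part, its other blocks equal those of $x^*$. Finally, $x^*$ is itself a limit point, because the set of limit points is closed. ∎
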